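# When Do Personalized Rankings Settle Down?

Claude

*Autonomous unpublished manuscript*

### (An Attention Threshold at 8/9)

**Abstract.** A personalized search engine ranks websites by popularity but lets each group's own clicks count more than those of other groups. We ask whether such rankings forget their initial state, in the model of Germano and Sobbrio extended to finitely many signals and finitely many groups of equal size. With no personalization or complete personalization, they are known to do so whenever the attention bias $\alpha$ is below 1. Over all intermediate degrees of personalization, the exact bound is $8/9$. If $\alpha\le 8/9$, rankings converge almost surely to a unique limit for all preferences, and the *advantage of the fewer* holds there. If $\alpha>8/9$, both conclusions fail in suitable environments with many signals, many groups and personalization close to complete. The mean dynamics can then cycle or be chaotic on a small invariant set, and adding a website can raise the traffic of its signal at a stable steady state. At $\alpha=1$, such environments exist for every intermediate degree of personalization.

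**Keywords:** Ranking Algorithm, Personalized Ranking, Attention Bias, Advantage of the Fewer, Path Dependence.

## 1 Introduction

What people read online depends on rankings, and rankings depend on what people have read. Germano and Sobbrio (2018, henceforth GS) describe this loop with two parameters. The *attention bias* $\alpha$ measures how strongly clicks respond to rank. The *degree of personalization* $\lambda$ measures how much a group's ranking discounts the clicks of other groups. For a common ranking and $\alpha\le1$, GS obtain a unique limit for the traffic of each signal. They also find an *advantage of the fewer* (AOF): a signal attracts more traffic when fewer websites carry it.

GS use $\alpha$ to study path dependence and $\lambda$ to study polarization. Their treatment of personalization has two signals and two groups, and it works with limit rankings without proving that these are unique. We put the two parameters together and ask: **how much attention bias can a partially personalized ranking tolerate before it ceases to be predictable?** One would expect the answer to be 1, since this is the answer at both $\lambda=0$ and $\lambda=1$. We keep the algorithm of GS and allow any finite number of signals and of equally large groups. There are three findings.

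First, if $\alpha\le8/9$, rankings converge almost surely to a unique limit, whatever the preferences and the degree of personalization. AOF holds at this limit.

Second, the constant $8/9$ cannot be improved. For every larger $\alpha$, and $\lambda$ close enough to 1, suitable populations make the mean dynamics approximate any prescribed smooth flow into a ball. This includes flows with many stable limits, stable cycles or chaos. At the benchmark value $\alpha=1$, every $\lambda\in(0,1)$ will do, and four websites suffice to produce a winner-take-all outcome that neither extreme algorithm produces.

Third, in the same range of parameters, AOF can be reversed at a stable steady state. Thus $8/9$ is also the exact threshold for the main effect in GS.

These results have two limitations. The counterexamples use the individual preferences of GS, but they need more than two signals and groups with different priors. With two signals, the limit is unique for all $\alpha<1$ (Section 5). Also, the cycles and chaotic attractors we construct are small and slow. They show what the model cannot rule out, and are not meant as estimates of actual fluctuations.

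**Related Literature.** The closest convergence results concern a single popularity score. Maldonado et al. (2018) prove convergence to a unique limit for identical users and $\alpha<1$. Zhu et al. (2023, Theorem 3.7) extend this to heterogeneous users by interpreting the process as mirror descent. Their theorem covers $\lambda=0$ and, group by group, $\lambda=1$. Benaïm et al. (2015) use a related potential for urns on graphs. Berbeglia et al. (2021) compare a pooled popularity score with fully segmented ones. Qin (2023) studies two-color urns that mix local and global draws with exponent at least 1, and the resulting system is again a gradient system. Our cycles show that no such potential exists under partial personalization in general. Germano et al. (2019) establish a version of AOF for ordinal rankings with two classes of items.

Our methods have several sources. Relative entropy is a standard Lyapunov function in this area. The quadratic approximation of our key inequality is the classical bound $AB+BA\ge-\frac14$ for positive contractions (Strang, 1962). The new steps are a nonlinear, dynamic version of this bound and its attainment by a search environment. The idea of realizing arbitrary flows on invariant manifolds is due to earlier work on other systems (Smale, 1976; Kozlov and Vakulenko, 2013; Andrade et al., 2021). We also use the approximation argument for neural networks of Leshno et al. (1993).

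Section 2 sets out the model. Sections 3 and 4 treat the two sides of the threshold. Section 5 examines two assumptions, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Model

### 2.1 Websites and Individuals

There are finitely many websites. Website $m$ carries a signal $y_m$, and $[m]$ is the number of websites carrying that signal. Signals are held fixed, as in an interim realization of GS.

Individuals belong to $G$ groups and have finitely many types. Type $\theta$ belongs to one group and has mass $w_\theta>0$. Each group has total mass 1. Type $\theta$ gives website $m$ the value
$$v_{\theta m}=\bar v_\theta(y_m)/[m]\ge0 .$$
Every type values some website, and every website is valued by some type. A type in group $g$ sees that group's ranking $r^g$, a probability vector over websites, and clicks with probabilities
$$\rho_{\theta m}=\frac{v_{\theta m}(r^g_m)^\alpha}{\sum_{m'}v_{\theta m'}(r^g_{m'})^\alpha},\qquad \alpha>0. \tag{1}$$

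A type is *standard* if it has the preferences of GS:
$$\bar v_\theta(y)=\gamma_\theta\mathbf 1\{y=x_\theta\}+(1-\gamma_\theta)\mathbf 1\{y=z_\theta\}.$$
Here $x_\theta$ is its prior and $z_\theta$ is the signal it believes to be mainstream. It is *loyal* if $x_\theta=z_\theta$. The websites, groups and types form an *environment*, which is standard if all its types are.

### 2.2 Search Engine and Ranking Algorithm

At each date $t$, a type is drawn independently with probability $w_\theta/G$. Let $\rho_t$ be its vector of clicking probabilities. Following GS, rankings are updated by
$$r^g_{t+1}=\frac{\kappa_t\,r^g_t+(1-\lambda^g_t)\,\rho_t}{\kappa_t+1-\lambda^g_t}, \tag{2}$$
where $\lambda_t^g=0$ if the individual belongs to $g$ and $\lambda^g_t=\lambda$ otherwise. Persistence is $\kappa_t=\kappa_0+t$ with $\kappa_0>0$, and initial rankings are interior. Unless stated otherwise, $0<\lambda<1$. We write $\beta=\lambda/(1-\lambda)$.

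### 2.3 Mean Dynamics and Click Stocks

Let $C^g=\sum_{\theta\in g}w_\theta\rho_\theta$ be the clicks of group $g$. Up to a constant change of time, the mean dynamics of (2) is
$$\dot r^g=\frac{\beta C^g(r)+\sum_hC^h(r)}{\beta+G}-r^g. \tag{3}$$
A *steady state* is an interior rest point of (3). The *traffic* $T_y$ of signal $y$ is the sum of $C^g_m$ over all groups and all websites carrying $y$.

Define the *click stocks* $a^g$ and the *scores* $S^g$ by the invertible linear change of variables
$$(\beta+G)\,r^g=S^g=\beta a^g+\sum_ha^h.$$
Then (3) becomes
$$\dot a^g_m=C^g_m-a^g_m. \tag{4}$$
So $a^g$ is a discounted average of the past clicks of group $g$. Choices can be computed from scores instead of rankings.

## 3 Convergence and the Advantage of the Fewer

**Proposition 1.** *Let $\alpha\le8/9$ and $0<\lambda<1$. Every environment has a unique steady state. From every interior initial ranking, the mean dynamics converges to it, and so does the process (2), almost surely.*

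To see where the constant comes from, fix one website. Suppose its stocks change by small proportions $\xi_g$, with stock-weighted mean $\bar\xi$. Its score in group $g$ then changes by the proportion $s_g\xi_g+(1-s_g)\bar\xi$, where $s_g=\beta a^g/S^g$. The strength of the feedback is measured by the ratio
$$\frac{\sum_ga^g\,\xi_g\,\big(s_g\xi_g+(1-s_g)\bar\xi\big)}{\sum_ga^g\,\xi_g^2}.$$
At $\lambda=0$ and at $\lambda=1$, all the $s_g$ are equal and this ratio is at most 1.

In between, a group that supplies many of the website's clicks mostly sees its own behavior, while a group that supplies few mostly sees the average. Let one group supply a quarter of the clicks, with $s_g\approx1$ and $\xi_g=3$. Let many small contributors supply the rest, with $s_g\approx0$ and $\xi_g=1$. The ratio is then approximately $9/8$. The proof shows that nothing worse can happen, even far from the steady state.

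**Proposition 2.** *Let $\alpha\le8/9$ and $0<\lambda<1$. Suppose two environments differ only in the numbers $J_y,J'_y\ge1$ of websites carrying each signal $y$. Then their steady-state traffic satisfies*
$$\sum_y\,(T'_y-T_y)\log\frac{J'_y}{J_y}\le0 .$$
*In particular, adding a website that carries an existing signal weakly lowers the total traffic of that signal.*

With two signals, total traffic is fixed, so the inequality also covers the comparison in GS, where a website switches signal without changing the majority.

## 4 Attention Bias above the Threshold

### 4.1 Winner-Take-All

**Example 1.** There are two *camps*, $+$ and $-$, each with $n\ge2$ websites, and all signals are distinct. Each website has a *home group* of standard types with a common $\gamma$. Their prior is that website's signal, and they believe the mainstream signal to be that of a uniformly drawn website in the opposite camp.

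Let $q_\pm$ be the stock that a home group of camp $\pm$ has on its own website. The rest of its stock is spread evenly over the opposite camp. Take $\alpha=1$ and suppose that $K=\gamma/(1-\gamma)$ satisfies
$$\frac{\beta/n+1}{\beta+1}<K<\frac{\beta/n+2}{\beta+2}. \tag{5}$$
For instance, take $n=2$, $\lambda=1/2$ and $\gamma=4/9$.

If initially $1>q_+>q_->0$, then under the mean dynamics *all* traffic eventually goes to camp $+$, however small its initial lead. With the same preferences and initial stocks, but with $\lambda=0$ or $\lambda=1$, each camp ends up with half of the traffic.

### 4.2 Cycles and Chaos

Define $\bar\alpha(\lambda)$ by
$$\frac1{\bar\alpha(\lambda)}=\max_{0\le p\le1}\;p(1-p)\left(2+\frac{\beta+2}{1+\beta p}\right). \tag{6}$$
At $p=1/2$ the maximand equals 1 and has negative slope, so $\bar\alpha(\lambda)<1$ for every $\lambda\in(0,1)$. The maximand is at most $(1-p)(1+2p)+2/\beta\le 9/8+2/\beta$, and its value at $p=1/4$ tends to $9/8$ as $\beta\to\infty$. Hence $\bar\alpha(\lambda)\to8/9$ as $\lambda\to1$.

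An *attractor* is a compact, invariant, asymptotically stable set.

**Proposition 3.** *Let $0<\lambda<1$ and $\alpha>\bar\alpha(\lambda)$. Let $f$ be a smooth vector field on the closed unit ball $B\subset\mathbb R^d$ that points strictly inward on the boundary, and let $\varepsilon>0$. Then there are a standard environment and a $C^1$ embedding of $B$ into its interior rankings such that:*

1. *The image of $B$ is forward invariant under the mean dynamics.*
2. *On this image, after a constant change of time, the mean dynamics is $\dot x=\tilde f(x)$ with $\|\tilde f-f\|_{C^1}<\varepsilon$.*
3. *Every attractor of $\tilde f$ is an attractor of the mean dynamics.*

Hyperbolic attractors survive $C^1$-small perturbations. There are therefore environments with arbitrarily many stable steady states, with stable periodic orbits, and with chaotic attractors. If the process (2) starts near an attractor and $\kappa_0$ is large, it approaches that attractor with positive probability (Benaïm, 1999, Theorem 7.3). When the attractor is a periodic orbit, the rankings then never converge, although preferences and signals never change.

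The construction uses many copies of the two camps of Example 1, each tuned to the edge of stability. A few individuals compare websites from different copies. The clicks of a home group move the balance between camps by more than those of an outside group, relative to how strongly each group's ranking responds to that balance. This asymmetry lets one copy influence another without being influenced in return.

### 4.3 Reversal of the Advantage of the Fewer

As under the uniform initial ranking of GS, we consider rankings that treat websites with the same signal alike. In the next result, stability refers to this invariant set.

**Proposition 4.** *Let $0<\lambda<1$ and $\alpha>\bar\alpha(\lambda)$. There are a standard environment, a signal $y$ and an asymptotically stable steady state with the following property. Adding one website that carries $y$ moves this steady state to a nearby asymptotically stable one in which $T_y$ is strictly higher.*

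The extra website first lowers the rank of each website carrying $y$, as AOF predicts. The displaced clicks then tip the balance between two camps. This weakens one of the competitors of $y$ by enough to outweigh the initial loss.

**Corollary 1.** *The rankings converge to a unique limit for every $\lambda\in(0,1)$ and every environment if and only if $\alpha\le8/9$. The same condition is necessary and sufficient to exclude the reversal in Proposition 4 for every $\lambda\in(0,1)$.*

This follows from Propositions 1–4 and the limit $\bar\alpha(\lambda)\to8/9$.

## 5 Robustness

### 5.1 Two Signals

Below $\alpha=1$, the failures above cannot occur on a binary issue.

**Proposition 5.** *If there are only two signals, the conclusions of Proposition 1 hold for all $\alpha<1$ and $0<\lambda<1$.*

### 5.2 Groups of Unequal Size

If group masses differ, steady states are still the solutions of $a=C$. The proof of Proposition 2 does not use equal masses, and it also gives uniqueness. So for $\alpha\le8/9$ there is a unique steady state, and AOF holds there. We do not prove convergence in this case, because the groups' rankings move at different speeds and (4) no longer applies.

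## 6 Conclusions

Partial personalization is less stable than either of the algorithms it interpolates. It lowers the attention bias that guarantees a predictable outcome from 1 to exactly $8/9$, and the same number governs the advantage of the fewer. The benchmark $\alpha=1$ lies above this threshold. Conclusions drawn from binary issues may therefore fail when many views compete. For a fixed $\lambda$, our results place the threshold between $8/9$ and $\bar\alpha(\lambda)<1$. Its exact value remains open.

# APPENDIX

## A Mean Dynamics

We use three standard results.

**(SA) Stochastic approximation** (Benaïm, 1999, Propositions 4.1–4.2 and Theorem 5.7). Let a bounded process have increments $\kappa_t^{-1}(F(r_t)+U_{t+1}+o(1))$, where $F$ is Lipschitz, the $U_t$ are bounded martingale differences and $\kappa_t=\kappa_0+t$. Then its limit set is almost surely compact and invariant under the flow of $F$.

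**(CM) Center manifolds** (Carr, 1981; Vanderbauwhede, 1989). Suppose a smooth family of vector fields has, at parameter 0, a rest point whose eigenvalues are zero or have negative real part. For small parameters there is a locally invariant graph over the center eigenspace. It can be taken smooth to any given finite order, jointly with the parameters, and its Taylor polynomial is unique. It attracts trajectories at a uniform exponential rate while they remain nearby.

**(F) Slow manifolds** (Fenichel, 1979). Consider a sufficiently smooth system $h'=F_1(h,x,\delta)$, $x'=\delta F_2(h,x,\delta)$. Suppose that $F_1(\cdot,\cdot,0)$ vanishes on a graph over a compact ball, and that there all eigenvalues of $\partial_hF_1$ have negative real part. For small $\delta>0$ there is a locally invariant graph, which tends to the original one in $C^1$ as $\delta\to0$. It attracts trajectories at a uniform exponential rate while they remain nearby.

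In (CM) and (F), exponential attraction makes an attractor within the interior of the manifold an attractor of the whole system.

Call a solution of (3) *complete* if it is defined for all $t\in\mathbb R$ and stays in a compact set of interior rankings.

**Lemma A.1.** *Let $\alpha<1$. A steady state exists. The limit set of any interior solution of (3), and almost surely that of the process (2), is a nonempty union of complete solutions.*

*Proof.* A type in group $g$ that values $m$ has $\rho_{\theta m}\ge c\,(r^g_m)^\alpha$ for some constant $c>0$. Hence, if all ranks are at least $\epsilon$, all entries of the fraction in (3) are at least $c'\epsilon^\alpha$ for some $c'>0$. This exceeds $\epsilon$ when $\epsilon$ is small. Brouwer's theorem gives a steady state. The set where all ranks are at least $\epsilon$ is also forward invariant, which proves the claim for (3).

For the process, fix $m$ and put $\Lambda_t=\sum_g\log r^g_{t,m}$. Let $I_t$ indicate that individual $t$ values $m$, and let $L=G/\mathbb E I_t$. Each term of $\Lambda_t$ falls by at most $1/\kappa_t$ in one step.

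If $\Lambda_t$ is below a suitable constant, then $\epsilon_t=\min_g r^g_{t,m}$ satisfies $(1-\lambda)c\,\epsilon_t^{\alpha-1}\ge2L$. If also $I_t=1$ and $\kappa_t\ge2L$, the smallest term changes by at least
$$\log(1+2L/\kappa_t)-1/\kappa_t\ge(L-1)/\kappa_t.$$
Thus, for large $t$ and below that constant,
$$\Lambda_{t+1}-\Lambda_t\ge(LI_t-G)/\kappa_t.$$
The right-hand sides are independent and centered, with summable variances. Their partial sums are almost surely bounded, so $\Lambda_t$ is almost surely bounded below. Now apply (SA), after modifying the vector field near the boundary. $\square$

Along a complete solution, (4) gives
$$a(t)=\int_0^\infty e^{-s}\,C(r(t-s))\,ds. \tag{A.1}$$
So $a^g_m$ is bounded away from zero if some type in $g$ values $m$, and it is zero otherwise.

## B Proofs

**Lemma B.1.** *Let $X,Y,Z>0$, let $0<s<1$, and put $R=sX+(1-s)Z$. Then*
$$s\Big(1-\frac1X\Big)(Y-X)+\frac12\Big(1-\frac1Z\Big)(Y-Z)\;\le\;(Y-1)\Big(\frac98\log Y-\log R\Big),$$
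*with equality only if $X=Y=Z=1$.*

*Proof.* We first show that
$$(Y-1)\log R+s(1-1/X)(Y-X)\le\max\{(Y-1)\log Y,\ (Y-1)\log Z\}. \tag{B.1}$$

Suppose $Y\ge1$, and put $c=\max\{Y,Z\}$. Then
$$\log R\le\log c+s(X/c-1)\le\log c+s(X/Y-1).$$
Inequality (B.1) follows because
$$(Y-1)(X/Y-1)+(1-1/X)(Y-X)=-\frac{(X-Y)^2}{XY}.$$

Suppose $Y<1$. Concavity of the logarithm gives
$$(Y-1)\log R\le(Y-1)\big(s\log X+(1-s)\log Z\big).$$
It therefore suffices to show that $(1-1/X)(Y-X)\le(Y-1)\log(Y/X)$. This is the sum of the inequalities $Y-X\le Y\log(Y/X)$ and $1-Y/X\le-\log(Y/X)$.

Next, for $t\in[0,1]$, put
$$\eta=\frac{Y-1}{1+t(Y-1)},\qquad\zeta=\frac{Z-1}{1+t(Z-1)},\qquad\langle\psi\rangle=\int_0^1\big(1+t(Y-1)\big)\,\psi\,dt.$$
Direct integration gives
$$\langle\eta^2\rangle=(Y-1)\log Y,\qquad\langle\eta\zeta\rangle=(Y-1)\log Z,\qquad\langle\zeta(\eta-\zeta)\rangle=(1-1/Z)(Y-Z).$$
Hence $Q=\frac98(Y-1)\log Y-\frac12(1-1/Z)(Y-Z)$ satisfies
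$$Q-(Y-1)\log Y=\tfrac18\langle(\eta-2\zeta)^2\rangle,\qquad Q-(Y-1)\log Z=\tfrac18\langle(3\eta-2\zeta)^2\rangle.$$
So $Q$ bounds the right side of (B.1), which proves the inequality.

Equality requires $\eta\equiv2\zeta$ or $3\eta\equiv2\zeta$. Either identity forces $Y=Z=1$. The inequality then reads $-s(X-1)^2/X\le-\log R$, and we must also have equality in (B.1), which requires $X=Y$. $\square$

**Proof of Proposition 1.** Mark the values at one steady state with a star. Along a complete solution, for each type $\theta\in g$ and each website $m$ that it values, define
$$X=\frac{a^g_m}{a^{g*}_m},\qquad Y=\frac{\rho_{\theta m}}{\rho^*_{\theta m}},\qquad Z=\frac{\sum_ha^h_m}{\sum_ha^{h*}_m},\qquad s=\frac{\beta a^{g*}_m}{S^{g*}_m},\qquad\mu=w_\theta\rho^*_{\theta m}.$$
These are positive by (A.1). Moreover $s<1$, and $R=sX+(1-s)Z=S^g_m/S^{g*}_m$. Unlabeled sums below run over all such pairs $(\theta,m)$.

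Let $\phi(X)=X-1-\log X$ and
$$V=\sum\mu\Big[s\,\phi(X)+\tfrac12\phi(Z)\Big]\ge0.$$
Equation (4) gives
$$a^{g*}_m\dot X=\sum_{\theta\in g}\mu\,(Y-X),\qquad\Big(\sum_ha^{h*}_m\Big)\dot Z=\sum_\theta\mu\,(Y-Z).$$
Therefore, by Lemma B.1,
$$\dot V=\sum\mu\Big[s\Big(1-\frac1X\Big)(Y-X)+\frac12\Big(1-\frac1Z\Big)(Y-Z)\Big]\le\sum\mu\,(Y-1)\Big(\frac98\log Y-\log R\Big). \tag{B.2}$$

By (1), the difference $\log Y-\alpha\log R$ depends on $\theta$ but not on $m$. Also $\sum_m\mu(Y-1)=0$ for each $\theta$. Consequently
$$\dot V\le-\Big(\frac1\alpha-\frac98\Big)\sum\mu\,(Y-1)\log Y\le0.$$
If $\dot V=0$, equality holds in Lemma B.1 for every pair, so $a=a^*$. This is true also at $\alpha=8/9$.

The closure of a complete solution is compact and invariant. At a point where $V$ is maximal on this closure, $\dot V=0$ and hence $V=0$. Thus the starred steady state is the only complete solution. Lemma A.1 finishes the proof. $\square$

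**Proof of Proposition 2.** At the unique steady state, websites with the same signal have equal stocks, by symmetry. Whenever they do, we may pool them. Their total weight in (1) is proportional to $\bar v_\theta(y)J_y^{-\alpha}S^\alpha$, where $S$ is the sum of their scores. So they act as one website with values $\bar v_\theta(y)J_y^{-\alpha}$.

Use stars for the first pooled steady state, and evaluate $X,Y,Z,R$ at the second. Since $a=C$ at both, the first sum in (B.2) vanishes. Now $\log Y-\alpha\log R+\alpha\log(J'_y/J_y)$ depends only on $\theta$. Hence (B.2) becomes
$$\sum_y(T'_y-T_y)\log\frac{J'_y}{J_y}\le-\Big(\frac1\alpha-\frac98\Big)\sum\mu\,(Y-1)\log Y\le0. \qquad\square$$

For Section 5.2, apply the same computation to two steady states of one environment, without pooling. It forces equality in Lemma B.1, so the two coincide. Existence follows as in Lemma A.1.

**The building block.** In the constructions we may ignore the requirement that groups have equal mass. To restore it, add one website with a new signal, fill every group up to a common larger mass with readers loyal to that website, and rescale all masses. The stocks of the other websites still obey (4), and they are affine coordinates on the space of rankings.

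A *block* consists of the websites and home groups of Example 1, with $\alpha$ arbitrary. In addition, a separate *loyal group* contains a mass $\tau-1\ge0$ of readers loyal to each website. We also include a *neutral group*, which has no readers of the block unless we add some.

Consider the states described in Example 1, with the loyal stocks equal to $\tau-1$ and all other stocks zero. They form an invariant plane, on which
$$\dot q_\pm=P(q_\pm,q_\mp)-q_\pm,\qquad\frac{P(q,q')}{1-P(q,q')}=K\left(\frac{\beta q+\tau+q-q'}{\beta(1-q)/n+\tau-q+q'}\right)^\alpha. \tag{B.3}$$
For any $p\in(0,1)$, a unique $\gamma$ makes $(p,p)$ a rest point. The eigenvalue there in the direction $(1,-1)$ is $\alpha\Gamma-1$, where
$$\Gamma=p(1-p)\left(\frac{\beta+2}{S_1}+\frac{\beta/n+2}{S_2}\right),\qquad S_1=\beta p+\tau,\qquad S_2=\frac{\beta(1-p)}n+\tau.$$

**Proof of the claims in Example 1.** Here $\alpha=\tau=1$. Put $A=K(\beta+1)-(\beta/n+1)$. Condition (5) says that $A>0$ and $A+K<1$. The sign of $\dot q_\pm$ is that of
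$$A\,q_\pm(1-q_\pm)+K(1-q_+)(1-q_-)-q_+q_-.$$
Subtracting the two expressions shows that a rest point has $q_+=q_-$ or $q_++q_-=1$. In the second case, the expression equals $(A+K-1)q_+q_-$, so the rest point is $(1,0)$ or $(0,1)$.

In the first case there is one rest point $(p,p)$. Its odds $o=p/(1-p)$ solve $o^2=Ao+K$, so $\sqrt K<o<1$. Since $o=KS_1/S_2$, we have $p/S_2>(1-p)/S_1$. Therefore
$$\Gamma-1=(1-2p)\Big(\frac p{S_2}-\frac{1-p}{S_1}\Big)>0.$$

System (B.3) is planar and competitive on the closed square, so every trajectory converges to a rest point (Hofbauer and Sigmund, 1998, Theorem 3.4.1). The diagonal is invariant, and near $(p,p)$ the difference $q_+-q_-$ grows at rate $\Gamma-1+o(1)$. Thus $q_+>q_-$ implies convergence to $(1,0)$, where everyone clicks on camp $+$.

For $\lambda=0$, the difference $\Delta=q_+-q_-$ satisfies
$$\dot\Delta=\frac{4K\Delta}{(1+K)^2-(1-K)^2\Delta^2}-\Delta.$$
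It tends to zero because $K\ne1$ and $|\Delta|<1$. For $\lambda=1$, we have $\dot q_\pm=Kq_\pm/(Kq_\pm+(1-q_\pm)/n)-q_\pm$. Both $q_\pm$ tend to 1 because $Kn>1$. In either case the camps share the traffic equally in the limit. $\square$

**Critical blocks.** Now let $\alpha>\bar\alpha(\lambda)$. Take $p$ attaining (6), and $n$ so large that $S_1\ge S_2$ and that $\alpha\Gamma>1$ at $\tau=1$. Since $\partial\Gamma/\partial\tau<0$ and $\Gamma\to0$ as $\tau\to\infty$, some $\tau_0>1$ gives $\alpha\Gamma=1$. Call the resulting block *critical*.

Let $e$ be the vector of stock changes corresponding to the direction $(1,-1)$. Let $u$ be the first-order change in log scores that it induces.

**Lemma B.2.** *At the symmetric steady state of a critical block:*

1. *The Jacobian of (4) has a simple eigenvalue 0, with eigenvector $e$. Its other eigenvalues have negative real part.*
2. *There is a left null vector $\ell$ with $\ell\cdot e>0$ and the following entries. At a website of camp $\pm$, the entries of $u$ and $\ell$ are $\pm u_1$ and $\pm\ell_1$ in its home group. They are $\pm u_0$ and $\pm\ell_0$ in any group with no readers of the block. These four numbers are positive, and $u_1/u_0<\ell_1/\ell_0$.*
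3. *On the center manifold, $\dot\xi=c\,\xi^k+O(\xi^{k+1})$ for some $c\ne0$ and $k\ge3$, where $\xi=\ell\cdot(a-a^*)/\ell\cdot e$.*

*Proof.* The Jacobian is $-I+D\Sigma^{-1}W$. Here $W$ is the symmetric matrix taking stocks to scores, and $\Sigma$ is the diagonal matrix of scores. The symmetric matrix $D$ acts within group $g$ as $\alpha\sum_{\theta\in g}w_\theta(\operatorname{diag}\rho_\theta-\rho_\theta\rho_\theta^\top)$.

At a website of camp $\pm$, the vector $e$ equals $\pm1$ in its home group, $\pm1/n$ in the home groups of the opposite camp, and zero elsewhere. Rows of $D$ outside the support of $e$ vanish, and they contribute eigenvalues $-1$. On the support, reverse the signs of the coordinates belonging to websites of camp $-$. This makes $D\Sigma^{-1}W$ nonnegative and irreducible, with positive eigenvector $|e|$ and eigenvalue $\alpha\Gamma=1$. The Perron–Frobenius theorem gives part 1.

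We have $u=\Sigma^{-1}We$. Put $\ell=W\Sigma^{-1}e$. Use the subscript 2 for entries in the home groups of the opposite camp. Then
$$u_0=\frac2\tau,\qquad u_1=\frac{\beta+2}{S_1},\qquad u_2=\frac{\beta/n+2}{S_2},$$
$$\ell_0=\frac1{S_1}+\frac1{S_2},\qquad\ell_1=\ell_0+\frac\beta{S_1},\qquad\ell_2=\ell_0+\frac{\beta}{nS_2}.$$
Since $\ell_1+\ell_2=u_1+u_2$, we get $D\ell=\alpha p(1-p)(\ell_1+\ell_2)e=e$. So $W\Sigma^{-1}D\ell=\ell$, and $\ell$ is a left null vector. Finally, $S_1\ge S_2>\tau$ gives $\ell_1\ge u_1$ and $\ell_0<u_0$. This proves part 2.

For part 3, we first show that the rest points of (B.3) are isolated. As $\tau>1$, all rest points in the closed square are interior. The function $P$ is analytic, with $\partial P/\partial q'<0$. Near a rest point, the equation $\dot q_+=0$ therefore defines $q_-$ as an analytic function of $q_+$. If the rest point is not isolated, $\dot q_-$ vanishes along this entire local graph. Thus $q_+$ has no maximum on the compact set of non-isolated rest points, and that set must be empty.

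Write $q_\pm=p+\chi\pm\xi$. System (B.3) takes the form
$$\dot\xi=N_1(\xi,\chi),\qquad\dot\chi=-\nu\chi+N_2(\xi,\chi),\qquad\nu>0.$$
Here $N_1$ and $N_2$ vanish to second order, $N_1$ is odd in $\xi$, and $N_2$ is even in $\xi$. Let $\chi_0(\xi)$ be the local solution of $\dot\chi=0$. Then $N_1(\xi,\chi_0(\xi))$ is analytic, odd and not identically zero. It therefore starts with a term $c\xi^k$ with $k\ge3$.

A center manifold $\chi=\chi_1(\xi)$ in the plane is also one for the block. Its invariance gives $\chi_1-\chi_0=O(|\dot\xi|)$. Hence on it $\dot\xi=N_1(\xi,\chi_0(\xi))+o(|\dot\xi|)$, which proves part 3. $\square$

**Proof of Proposition 3.** *Step 1: weakly linked blocks allow any linear coupling.* Take finitely many critical blocks with disjoint websites and home groups. They evolve independently, since choices depend only on ratios of scores. Let $a^*$ be the joint symmetric steady state. Introduce a vector $\pi$ of small parameters of three kinds:

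- (a) A change, of either sign, in the mass of readers loyal to one website of camp $+$ in block $i$.
- (b) A change, of either sign, in $\tau$ in block $i$, with $\gamma$ adjusted to preserve $p$.
- (c) The nonnegative mass of a *link*. This is a standard type that values one website $m$ in block $i$ and one website $m'$ in block $j\ne i$. Its $\gamma$ is chosen so that it splits its clicks evenly at $a^*$.

Call $\pi$ *admissible* if all link masses are nonnegative. By (CM) and Lemma B.2, the equation on the center manifold is
$$\dot\xi_i=c\,\xi_i^k+b_i(\pi)+\big(A(\pi)\xi\big)_i+O\big(|\xi|^{k+1}+|\pi||\xi|^2+|\pi|^2\big), \tag{B.4}$$
where $b$ and $A$ are linear in $\pi$.

At $\pi=0$, the equations of block $i$ do not involve block $j$. So the first-order displacement of the center manifold does not contribute to $A_{ij}$ for $i\ne j$. This entry comes only from differentiating the clicks of the links.

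A link in group $g$ changes its probability of clicking on $m$ by $\frac\alpha4(u^g_m\xi_i-u^g_{m'}\xi_j)$, and its probability of clicking on $m'$ by the opposite amount. Per unit of mass, its contribution to the off-diagonal part of $A$ is therefore
$$(A_{ij},A_{ji})=-\frac{\alpha}{4\,\ell\cdot e}\,\big(\ell^g_m\,u^g_{m'},\ \ell^g_{m'}\,u^g_m\big).$$
Take $g$ to be either the neutral group or the home group of $m$, and take $m'$ in either camp. Up to a positive factor, we obtain the four vectors
$$\pm(\ell_0u_0,\ \ell_0u_0),\qquad\pm(\ell_1u_0,\ \ell_0u_1).$$
By Lemma B.2, their nonnegative combinations fill the plane. Links can thus produce any off-diagonal part of $A$.

Parameter (a) changes $b_i$ at the nonzero rate $\ell_0/\ell\cdot e$. Parameter (b) leaves $b$ unchanged, by symmetry, and changes $A_{ii}$ at the nonzero rate $\alpha\,\partial\Gamma/\partial\tau$. Neither affects other blocks or off-diagonal entries. Hence *every* pair $(b,A)$ is obtained from some admissible $\pi$.

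*Step 2: approximating $f$.* We may assume that $\varepsilon$ is so small that every field within $\varepsilon$ of $f$ points strictly inward. Let $\sigma$ be the analytic inverse of $h\mapsto h-ch^k$ near zero. It is not a polynomial, and $\sigma'>0$ near zero.

Consider the closed span in $C^1(B)$ of the functions $\sigma(\omega\cdot x+\vartheta)$ with $\omega$ and $\vartheta$ small. It contains their derivatives with respect to $\omega$ at $\omega=0$. These are the monomials of degree $j$ multiplied by $\sigma^{(j)}(\vartheta)$, and for each $j$ this factor is nonzero for some small $\vartheta$. The closed span therefore contains all polynomials, and so it is all of $C^1(B)$. Choose
$$f_0(x)=\sum_{i=1}^H\psi_i\,\sigma(\omega_i\cdot x+\vartheta_i),\qquad\psi_i\in\mathbb R^d,\qquad\|f_0-f\|_{C^1}<\varepsilon/2.$$

*Step 3: separating time scales.* Use $H+d$ blocks. For small $\delta>0$, write $\xi_i=\delta^5h_i$ for $i\le H$ and $\xi_{H+j}=\delta^6x_j$ for $j\le d$. We want the components of $b+A\xi$ to be
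$$\delta^{5k}\,(-h_i+\omega_i\cdot x+\vartheta_i)\quad(i\le H),\qquad\qquad\delta^{5k+2}\sum_i\psi_{ij}h_i\quad(j\le d).$$
The required entries of $b$ and $A$ are multiples of $\delta^{5k}$, $\delta^{5k-3}$, $\delta^{5k-5}$ and $\delta^{5k-6}$. By Step 1, they are produced by an admissible $\pi(\delta)$ that is polynomial in $\delta$ and of order $O(\delta^{5k-6})$.

For bounded $(h,x)$, the three remainders in (B.4) have orders $\delta^{5k+5}$, $\delta^{5k+4}$ and $\delta^{10k-12}$. The terms $c\,\xi_{H+j}^k$ have order $\delta^{6k}$. Since $k\ge3$, all of these are $O(\delta^{5k+3})$. In the time variable $\delta^{5k-5}t$, equation (B.4) becomes
$$h_i'=c\,h_i^k-h_i+\omega_i\cdot x+\vartheta_i+O(\delta),\qquad x'=\delta\Big(\sum_i\psi_ih_i+O(\delta)\Big).$$
By choosing the center manifold smooth enough, we can make this system as smooth in $(h,x,\delta)$ as we need.

At $\delta=0$, the graph $h_i=\sigma(\omega_i\cdot x+\vartheta_i)$ consists of rest points, with normal eigenvalues $-1/\sigma'<0$. By (F), for small $\delta$ there is a nearby locally invariant graph over $B$. On it $x'=\delta\tilde f(x)$, where $\tilde f\to f_0$ in $C^1$ as $\delta\to0$. For small $\delta$ we thus have $\|\tilde f-f\|_{C^1}<\varepsilon$, and the graph is forward invariant because $\tilde f$ points inward. The attractors of $\tilde f$ lie in the interior of $B$. By (F) and then (CM), they are attractors of the mean dynamics. $\square$

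**Proof of Proposition 4.** Take one block, with the critical $p$ and $n$ and with $\tau$ near $\tau_0$. Add a website $o$ with a new signal $y$, and give it a unit mass of readers in the loyal group. By Lemma B.2, we can choose $w$ with
$$u_1/u_0<w<\ell_1/\ell_0.$$
Add two standard types:

- One of mass $\epsilon w$ in the neutral group, valuing $o$ and a website of camp $+$.
- One of mass $\epsilon$ in the home group of a website of camp $-$, valuing $o$ and that website.

Prescribe that the block's types split their clicks as $p:(1-p)$ and that the new types split theirs evenly. This determines all stocks and scores. Choose each type's $\gamma$ so that these splits form a steady state. Everything depends smoothly on $(\epsilon,\tau)$.

At $(0,\tau_0)$, the Jacobian $\mathcal J$ is that of the critical block, together with $-I$ on the stocks of $o$. Let $\nu(\epsilon,\tau)$ be the continuation of its zero eigenvalue, with right and left eigenvectors $e$ and $\ell$. Since $\partial\nu/\partial\tau<0$, for small $\epsilon$ there is $\tau(\epsilon)=\tau_0+O(\epsilon)$ at which $\nu=0$. For $\tau$ slightly above $\tau(\epsilon)$, the steady state is linearly stable.

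Multiply every value of $o$ by $\exp(\varrho)$, and let $\varphi$ be the derivative of the vector field with respect to $\varrho$ at $\varrho=0$. Let $\mathbf t$ be the linear functional that sums the stocks of $o$.

At $\tau=\tau(\epsilon)$, the entries of $e$ and $\ell$ on $o$ are $O(\epsilon)$. The rows of $\mathcal Je=0$ belonging to $o$, and a direct evaluation of $\varphi$, then give
$$\mathbf t\cdot e=\frac{\alpha\epsilon}4\,(u_1-wu_0)+O(\epsilon^2),\qquad\ell\cdot\varphi=\frac\epsilon4\,(\ell_1-w\ell_0)+O(\epsilon^2).$$
Fix $\epsilon>0$ so small that $\mathbf t\cdot e<0<\ell\cdot\varphi$. As $\tau\downarrow\tau(\epsilon)$, the response of steady-state traffic is
$$\frac{dT_y}{d\varrho}=-\mathbf t\cdot\mathcal J^{-1}\varphi=\frac{(\mathbf t\cdot e)(\ell\cdot\varphi)}{|\nu|\;\ell\cdot e}+O(1)\longrightarrow-\infty.$$
Fix such a $\tau$ with $dT_y/d\varrho<0$.

Finally, replace $o$ by $J$ websites carrying $y$. By the pooling argument in the proof of Proposition 2, this multiplies the values of $o$ by $J^{-\alpha}$. We absorb that factor into the $\gamma$'s of the two new types. Adding one more website then amounts to setting $\varrho=-\alpha\log(1+1/J)$. For large $J$, the steady state persists, remains stable, and has strictly higher $T_y$. $\square$

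**Proof of Proposition 5.** By Lemma A.1, it suffices to show that every complete solution equals a given steady state. By (A.1), each $r^g(t)$ is an average of past vectors $\rho_\theta$, with weights that do not depend on the solution.

Let $m$ and $m'$ carry the same signal, and let $Q=\sup_{t,g}r^g_m/r^g_{m'}$. Then $\rho_{\theta m}\le Q^\alpha\rho_{\theta m'}$ for all types and times. Averaging gives $Q\le Q^\alpha$, so $Q\le1$. By symmetry, websites with the same signal are ranked equally.

Now let $E\ge1$ be the supremum, over times, groups and the two signals, of the odds of a signal's total rank divided by the corresponding odds at the steady state. If a type chooses a signal with probability $q$ at the steady state, then along the solution it does so with probability at most
$$\Phi(q)=\frac{E^\alpha q}{1-q+E^\alpha q}.$$
The function $\Phi$ is concave. By Jensen's inequality, the total rank of each signal is therefore at most $\Phi$ of its steady-state value. This means $E\le E^\alpha$, and hence $E=1$. $\square$
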